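# Rent-or-Buy with a Sample: A Tight log log(1/ε) Bound for Arbitrarily Many Card Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rent-or-buy with an arbitrary catalog of discount cards. Each card has its own price and validity interval, and all cards give the same discount. This model contains ski rental, the Bahncard problem and the parking permit problem. Trips arrive in chronological order, and each trip is also shown in advance, independently, with a known probability $\varepsilon$. Without this sample, the competitive ratio grows without bound in the number of card types. We prove that with it, and with no assumption on the fares, the optimal ratio in the worst case over catalogs is $\Theta(\log\log(1/\varepsilon))$ for randomized algorithms and $\Theta(\log(1/\varepsilon))$ for deterministic ones, as $\varepsilon\to0$. We also determine the effect of small fares. If every fare is at most a known fraction $c$ of the cheapest card price and $\varepsilon\le 1/2$, the same bounds hold with $c/\varepsilon$ in place of $1/\varepsilon$ when $c/\varepsilon$ is large, and the optimal ratio is $1+\Theta(\sqrt{c/\varepsilon})$ when $c\le\varepsilon$.

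## 1. Introduction

A random sample of the input is one of the simplest forms of advice for an online algorithm. Zhu, Gollapudi and Panigrahi (2026) proposed it as a substitute for elaborate predictors in rent-or-buy problems. They considered the Bahncard problem, which has a single type of card, and assumed that each trip is sampled with probability $\varepsilon$. Let $c$ be the largest fare divided by the card price. Their competitive ratio tends to $3/2$ when $c/\varepsilon^5\to0$. For fixed $\varepsilon$, they obtain a ratio tending to $1$ as $c\to 0$ if all fares are within a constant factor of each other.

With one type of card, ratio $2$ is attainable without any advice. The cost of not knowing the future becomes unbounded when there are many types, such as daily, weekly, monthly and yearly passes. This is the parking permit problem of Meyerson (2005), on which the theory of online leasing is built. With $K$ types, its optimal ratio is $\Theta(K)$ deterministically and $\Theta(\log K)$ with randomization. In this paper we determine how much of this loss a sample removes.

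### 1.1. Our Contributions

We allow any catalog of cards with interval validity windows, arbitrary prices and a common discount. An instance is *$c$-bounded* if every fare is at most $c$ times the cheapest price in the catalog. Algorithms know $\varepsilon$, and they know $c$ when it is assumed. Logarithms are in base 2.

**Theorem 1.1.** *Let $0<\varepsilon\le1/2$, $0<c\le1$ and $h=c/\varepsilon$. In the model of Section 3, the best competitive ratio that can be guaranteed for all catalogs is as follows.*

| Fares | Deterministic | Randomized |
|---|---|---|
| arbitrary | $\Theta(\log(4/\varepsilon))$ | $\Theta(\log\log(4/\varepsilon))$ |
| $c$-bounded, $h\ge1$ | $\Theta(\log 4h)$ | $\Theta(\log\log 4h)$ |
| $c$-bounded, $h\le1$ | $1+\Theta(\sqrt h)$ | $1+\Theta(\sqrt h)$ |

*All hidden constants are absolute. The lower bounds use cards that make trips free. They hold for parking permit price lists in the first two rows, and for ski rental in the third.*

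The first row is our main result. It does not depend on the number of card types, their prices, the horizon or the number of trips. The lower bounds in this row use only $O(1/\varepsilon)$ trips. Thus, up to a constant factor, arbitrarily long instances with a sample are no harder than instances of $1/\varepsilon$ trips without one. As a corollary, we obtain ratio $O(\log N\cdot\log\log(4/\varepsilon))$ for Steiner forest leasing with a sample on $N$-vertex graphs, for any number of lease types.

The algorithm uses the sample to build a measure on the time axis, and sorts cards into $O(\log(1/\varepsilon))$ classes by their measure per unit of price. One class can still contain arbitrarily deep chains of nested cards. The main new idea is a rule that handles a whole class at the cost of one card type. It uses a low threshold for investing in a card during the first half of the card's measure, and a high threshold afterwards.

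Theorem 1.1 bears on all five questions posed by Zhu et al. (2026):

- The ratio tends to $1$ as $c/\varepsilon\to0$, with no lower bound on the fares (their Question 2).
- For $\varepsilon\le1/2$, the condition $c/\varepsilon\to0$ is necessary for this, and we give matching lower bounds throughout (Questions 1 and 4).
- The guarantees extend to parking permits (Question 3). We do not treat TCP acknowledgment.
- With many card types, randomization improves the ratio exponentially (Question 5).

## 2. Related Work

**Rent-or-Buy Problems.** The optimal worst-case ratios for the Bahncard problem are due to Fleischer (2001) and Karlin et al. (2003). Coester and Turoczy (2026) sharpened Meyerson's parking permit bounds to exactly $K$ and to $\ln K+\ln\ln K+O(1)$. Naor et al. (2019) studied online covering by arbitrary weighted intervals. We use Meyerson's reduction to nested intervals and his rounding scheme, versions of which appear for general intervals in Coester et al. (2026). Our parking permit lower bounds adapt Meyerson's constructions, keeping track of the number of trips. Our fractional update follows the primal-dual method of Buchbinder and Naor (2009).

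**Rent-or-Buy with Predictions.** Bamas et al. (2020) and Zhao et al. (2024) gave Bahncard algorithms that use predictions. For parking permits, Ameli et al. (2025) obtained ratios $O(\log\eta)$ and $O(\log\log\eta)$, where $\eta$ counts mispredicted requests. If a sample of $n$ trips is used as the prediction, then $\eta$ is about $(1-\varepsilon)n$, so these bounds grow with the instance. Coester et al. (2026) buy the sets that are nearly saturated by a predicted dual solution, as we do in Section 4. Their guarantee charges $O(\log K)$ times the $\ell_1$ error of the prediction, so it depends on $K$ when that error is comparable to the optimum.

**Online Algorithms with a Sample.** The model goes back to Kaplan et al. (2020). Argue et al. (2022) proved a tight $O(\log(1/\varepsilon))$ bound for Steiner tree. Hebbar et al. (2026) proved a tight $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ bound for facility location. For set cover with $m$ sets and $n$ elements they obtained $O(\log(1/\varepsilon)\log m+\log n)$, improving on Gupta et al. (2024). This last bound applies to our problem, but grows with the catalog and the instance. Our warm-up charges unsampled requests to sampled ones, as in Gupta et al. (2004; 2024).

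## 3. Problem Definition

Time consists of days $1,\dots,T$. A *catalog* is a finite set of cards, known in advance. A card $S$ has a price $w(S)>0$ and is valid on an interval of days. An instance is a sequence of trips $(c_j,t_j)$, $j\in[n]$, with fares $c_j>0$ and days $t_1\le\dots\le t_n$. When a trip arrives, the algorithm may buy cards. It then pays $\beta c_j$ if it owns a card valid on day $t_j$, and $c_j$ otherwise.

Every solution pays $\beta\sum_jc_j$, and the rest of its cost is that of the problem with fares $(1-\beta)c_j$ and $\beta=0$. Upper bounds for $\beta=0$ therefore hold for all $\beta\in[0,1]$, and we set $\beta=0$. The parking permit problem is the case in which each of $K$ types, with a fixed price and duration, can start on any day, and fares are infinite.

**The Sample.** The instance is fixed first. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $\varepsilon$. The algorithm receives in advance the subsequence of trips $(c_j,t_j)$ with $\xi_j=1$. For a vector $z$ indexed by trips, write $\hat z_j=\xi_jz_j/\varepsilon$ and $z(R)=\sum_{j\in R}z_j$. If $R$ is a set of days, the sum runs over the trips on those days.

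**Competitive Ratio.** An algorithm is $\rho$-competitive if $\mathbb E[\mathrm{ALG}]\le\rho\cdot\mathrm{OPT}$ on every instance, with no additive term. The expectation is over the sample and the algorithm's coins. A deterministic algorithm has no coins of its own.

**Capping the Fares.** Days on which no card is valid can be deleted, since their fares are unavoidable. Let $p(t)$ be the lowest price of a card valid on day $t$. We lower each fare to at most $p(t_j)$, and pay a lowered fare by buying that card. This does not increase OPT. Hence the condition
$$c_j\le c\cdot p(t_j)\qquad\text{for all } j \tag{1}$$
holds for all $c$-bounded instances, and **it holds for every instance with $c=1$**.

## 4. Warm-Up: A Ratio Linear in 1/ε

In this section and in Sections 5.1 and 5.2, we assume (1) with $\varepsilon\le c\le1$, and put $h=c/\varepsilon\ge1$. We first replace the catalog by a nested one. The following lemma is proved in Appendix A.

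**Lemma 4.1.** *Every catalog has a family of intervals, called blocks, each with an integer level, with the following properties.*

1. *Blocks of equal level are disjoint. If two blocks of different levels meet, the higher one contains the lower one.*
2. *A block $B$ of level $\ell$ can be covered by cards of total price at most $w_B:=2^{\ell+1}$.*
3. *Every card $S$ can be covered by blocks of total price at most $8w(S)$.*

From now on we buy blocks at the prices $w_B$. Blocks of different levels count as distinct even if they contain the same days. Fix an optimal solution that uses blocks. Let $\mathcal O$ be its blocks, $R^*$ its uncovered trips, and $\mathrm{OPT}'\le8\,\mathrm{OPT}$ its cost.

**Algorithm.** Put $b_j=c_j/c$. By (1), we have $b_j\le w_B$ whenever $t_j\in B$. We build a measure $\mu$ on the days, starting from zero. Scan the sampled trips in order. Trip $j$ *deposits* mass $b_j$ on day $t_j$, unless some block $B\ni t_j$ already has $\mu(B)\ge w_B$.

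After the scan, call a block *saturated* if $\mu(B)\ge w_B$, and call a trip *free* if it lies in a saturated block. The warm-up algorithm buys the maximal saturated blocks and pays all other fares.

**Analysis.** The next lemma shows that this algorithm is $O(h)$-competitive.

**Lemma 4.2.** *The maximal saturated blocks have expected total price at most $2\,\mathrm{OPT}'$. The trips that are not free have expected total fare at most $2h\,\mathrm{OPT}'$.*

*Proof.* A block $B$ receives deposits only while $\mu(B)<w_B$, and each deposit is at most $w_B$. So $\mu(B)\le2w_B$, and
$$\mathbb E\,\mu([T])\le\sum_{B\in\mathcal O}2w_B+\sum_{j\in R^*}\varepsilon c_j/c\le2\,\mathrm{OPT}'.$$
The maximal saturated blocks are disjoint, so their total price is at most $\mu([T])$.

Let $I_j$ indicate that the deposits of trips before $j$ saturate no block containing $t_j$. Then $I_j$ is independent of $\xi_j$, and $I_j=1$ whenever $j$ is not free. Since $\mu([T])=\sum_j\xi_jI_jb_j$, we get $\mathbb E\sum_jI_jc_j=h\,\mathbb E\,\mu([T])$. ∎

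## 5. Arbitrary Catalogs with Sampling

### 5.1. Naïve Algorithms

One might try to improve the warm-up by discarding $\mu$ and passing the remaining trips to a worst-case online algorithm. A bound on their total fare is not enough for this to help. Appendix C gives distributions on which no algorithm without a sample does better in expectation than paying every fare, although doing so is arbitrarily far from optimal. We therefore keep using $\mu$ online.

Call $\mu(B)/w_B$ the *density* of $B$. Densities between $1/(2h)$ and $1$ fall into $O(\log4h)$ geometric classes. If each class behaved like one permit type, we could hope for ratio $O(\log\log4h)$.

The usual primal-dual rule does not achieve this. It invests in a block once the amount charged to the block's trips reaches its price. Consider a complete binary hierarchy of blocks on which $\mu$ is uniform, and charge each leaf its price. All blocks have the same density, and each reaches its threshold at its last trip. The rule invests at every level and saves nothing.

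The remedy is to make the threshold depend on how much of the block's measure still lies ahead.

### 5.2. Algorithm 5.2: An O(log log(1/ε))-Competitive Algorithm

Call an unsaturated block *dense* if its density is at least $1/(2h)$, and *sparse* otherwise.

The *median* $m_B$ of a dense block is its first day $m$ with $\mu(B\cap[1,m])\ge\mu(B)/2$. The days of $B$ up to and including $m_B$ form its *front*, and the other days form its *back*.

A trip $j$ in a block $B$ is *large for $B$* if $b_j>w_B/(2h)$, and *small for $B$* otherwise.

The algorithm has a parameter $L\ge1$. It keeps a charge $y_j$ for each trip and a fractional purchase $x_B$ for each block, all initially zero. Every block starts *asleep* and wakes at most once.

---

**Algorithm 5.2**

*Offline phase.* Compute $\mu$ and buy the maximal saturated blocks. Draw $U$ uniformly from $(0,1]$.

*Online phase.* For each trip $j$ that is not free:

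1. Raise $y_j$ continuously while $y_j<c_j$ and $\sum_{B\ni t_j}x_B<1$. Each awake block $B\ni t_j$ grows at rate $dx_B/dy_j=x_B/w_B$. A sleeping block $B\ni t_j$ *wakes*, and sets $x_B=e^{1-L}$, at the first instant at which one of the following holds.
   - **Early rule:** $B$ is dense, $t_j\le m_B$, and $y(B)\ge7Lw_B$.
   - **Late rule:** $B$ is dense and $y(B)\ge35Lw_B$.
   - **Sparse rule:** $B$ is sparse, and the trips that are large for $B$ have total charge at least $Lw_B$.
2. If $\sum_{B\ni t_j}x_B<1$, pay the fare $c_j=y_j$. Otherwise, let $X_B$ be the sum of $x$ over $B$ and the higher blocks containing it. Buy the highest block $B\ni t_j$ with $X_B\ge U$, unless it is already owned.

---

For $L=1$, every $x_B$ is $0$ or $1$. Then $U$ is irrelevant and the algorithm is deterministic.

**Analysis.** We prove the following guarantee.

**Theorem 5.1.** *Assume (1) with $\varepsilon\le c\le 1$. Algorithm 5.2 is $O(L+e^{-L}\log4h)$-competitive. Taking $L=1$ gives a deterministic ratio $O(\log4h)$, and taking $L=1+\ln\log4h$ gives a randomized ratio $O(\log\log4h)$. With $h=1/\varepsilon$, these bounds hold for arbitrary fares.*

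Below, $x$ and $y$ denote final values, and $Y=\sum_jy_j$. They depend on the sample but not on $U$. We first bound $Y$ in terms of the optimum, and then bound the algorithm's cost in terms of $Y$.

After $B$ wakes, a further charge of $z$ in $B$ raises $x_B$ to $e^{1-L+z/w_B}$. Charging in $B$ stops once $x_B\ge1$. So a block receives charge at most $Lw_B$ after waking, and
$$y(B)\le36Lw_B\ \text{ for every dense } B,\qquad y(B)\le8Lw_B\ \text{ if } B \text{ wakes by the early rule}. \tag{2}$$

**Lemma 5.2.** $\mathbb E\,Y\le37L\cdot\mathrm{OPT}'$.

*Proof.* We have $Y\le\sum_{B\in\mathcal O}y(B)+\sum_{j\in R^*}c_j$. It suffices to show that $\mathbb E\,y(B)\le37Lw_B$ for each fixed block $B$.

If $B$ is sparse, let $Z$ be the total fare of the trips that are small for $B$ and not free. Otherwise let $Z=0$. We claim that $y(B)\le36Lw_B+Z$. A saturated block has $y(B)=0$, and a dense block satisfies (2). In a sparse block, large trips are charged at most $Lw_B$ before it wakes and at most $Lw_B$ afterwards, and small trips are charged at most $Z$. This proves the claim.

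It remains to show that $\mathbb EZ\le w_B$. Let $J$ be the set of trips that are small for $B$; it does not depend on the sample. For $j\in J$, let $I_j$ indicate that the deposits of trips before $j$ saturate no block containing $t_j$ and put mass less than $w_B/(2h)$ in $B$. Then $Z\le\sum_{j\in J}I_jc_j$.

Every $j\in J$ with $\xi_jI_j=1$ makes a deposit in $B$. The last such deposit is at most $w_B/(2h)$, and the earlier ones total less than $w_B/(2h)$. Thus $\sum_{j\in J}\xi_jI_jb_j\le w_B/h$. As $I_j$ is independent of $\xi_j$,
$$\mathbb EZ\le\mathbb E\sum_{j\in J}I_jc_j=h\,\mathbb E\sum_{j\in J}\xi_jI_jb_j\le w_B. \qquad ∎$$

The next lemma is the core of the proof. Its bound does not involve the depth of the hierarchy.

**Lemma 5.3.** *For every sample, the blocks that wake have total price at most $457\log(4h)\cdot Y/L$.*

*Proof.* If trip $j$ is large for $B$, then $b_j\le w_B<2hb_j$. The blocks containing $t_j$ have distinct powers of two as prices, so $j$ is large for at most $\log 4h$ of them. Hence the blocks woken by the sparse rule have total price at most $\log(4h)\,Y/L$.

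Put two dense blocks in the same *class* if their levels agree modulo 3 and their densities lie in the same interval $[(4/5)^{i+1},(4/5)^i)$. There are at most $3\lceil\log_{5/4}2h\rceil\le12\log4h$ classes. Fix a class, and let $\mathcal W$ be its blocks that wake. It suffices to prove that
$$\sum_{B\in\mathcal W}w_B\le38Y/L. \tag{3}$$

Call a member of $\mathcal W$ *early* or *late* according to the rule that woke it. The *children* of $B\in\mathcal W$ are the maximal members of $\mathcal W$ that lie in $B$ and have lower level. They are disjoint, and each block is a child of at most one block. Let $\pi(B)$ be the charge on the days of $B$ outside its children. These sets of days are disjoint for different $B$, so $\sum_{B\in\mathcal W}\pi(B)\le Y$.

*The children meeting either half are cheap.* A child $B'$ has at least $4/5$ of the density of $B$, so
$$w_{B'}\le\frac54\cdot\frac{\mu(B')}{\mu(B)}\,w_B.$$
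The days of $B$ strictly before $m_B$ carry at most half of $\mu(B)$, and so do the days strictly after $m_B$. The children lying within either of these two sets therefore have total price at most $\frac58w_B$. At most one child contains $m_B$. It is at least three levels lower than $B$, so its price is at most $\frac18w_B$. Consequently:

> The children meeting the front of $B$ have total price at most $\frac34w_B$, and so do the children meeting the back.

*Late blocks.* Let $B$ be late. Trips arrive in chronological order and the early rule did not fire, so the front of $B$ has charge at most $7Lw_B$. Applying (2) to the children that meet the back gives
$$35Lw_B\le y(B)\le7Lw_B+36L\cdot\tfrac34w_B+\pi(B).$$
Thus $Lw_B\le\pi(B)$, and the late blocks have total price at most $Y/L$.

*Early blocks.* Let $B$ be early. Its front has charge at least $7Lw_B$. By (2), early children contribute at most $8L\cdot\frac34w_B=6Lw_B$ of this charge. Hence
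$$Lw_B\le\pi(B)+36L\sum_{B'\text{ a late child of }B}w_{B'}.$$
Summing over the early blocks bounds their total price by $Y/L+36Y/L$. This proves (3). ∎

The last ingredient is Meyerson's rounding argument, which we prove in Appendix A.

**Lemma 5.4.** *For every sample, the blocks bought in Step 2 have expected total price at most $2\sum_Bw_Bx_B$.*

*Proof of Theorem 5.1.* Continuous growth increases $\sum_Bw_Bx_B$ at rate $\sum_{B\ni t_j}x_B<1$ per unit of charge. Waking $B$ increases it by $e^{1-L}w_B$. By Lemma 5.3,
$$\sum_Bw_Bx_B\le Y+457\,e^{1-L}\log(4h)\,Y/L.$$
The fares paid total at most $Y$. Lemmas 4.2, 5.2 and 5.4 now give
$$\mathbb E[\mathrm{ALG}]\le2\,\mathrm{OPT}'+\Big(3+\frac{914\,e^{1-L}\log4h}{L}\Big)\cdot37L\cdot\mathrm{OPT}'.$$
Finally, $\mathrm{OPT}'\le8\,\mathrm{OPT}$. ∎

In *Steiner forest leasing*, each request is a pair of vertices that must be connected by leased edges on its day of arrival. Leasing an edge for the window of card $S$ costs $w(S)$ times the length of the edge.

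**Corollary 5.5.** *If each request is sampled independently with probability $\varepsilon$, Steiner forest leasing on $N$-vertex graphs has a randomized $O(\log N\cdot\log\log(4/\varepsilon))$-competitive algorithm.*

*Proof.* We follow Meyerson (2005). Independently of the sample, embed the graph metric into a random dominating tree with expected stretch $O(\log N)$ (Fakcharoenphol et al., 2004). The expected optimum on the tree is $O(\log N)\,\mathrm{OPT}$, and tree leases map back to the graph with constant-factor loss. On the tree, the problem splits into one instance per edge. Its trips are the requests whose paths use that edge, with infinite fares. Apply Theorem 5.1 with $c=1$ to each edge. ∎

### 5.3. Algorithm 5.3: Near-Optimal Bounds for Small Fares

We now return to the original cards and consider $c$-bounded instances with $h=c/\varepsilon\le1/4$. Scale the cheapest price to $1$ and put $\gamma=\sqrt h\le1/2$. Then $\hat c_j\le h$ for all $j$.

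Zhu et al. (2026) showed that an optimal solution for the sample can overfit badly. We avoid this by choosing a solution with a short description, in the spirit of Occam's razor (Blumer et al., 1987).

A *word* $a$ is a nonempty sequence of positive integers, and its *weight* $|a|$ is their sum. Executing a word maintains a current day $t$, initially $1$, and marks the trips in order.

- **The letter $1$** marks the next trips as *rented* until their total $\hat c$ reaches $\gamma$. It then sets $t$ to the day of the last of them. If the trips run out first, it sets $t=T+1$.
- **A letter $i\ge2$** selects the card that expires last among those of price at most $i\gamma$ that are valid on day $t$, with ties broken in a fixed way. If this card expires on day $e$, the unmarked trips up to day $e$ are marked as *covered*, and $t$ becomes $e+1$. If there is no such card, nothing happens.

Unmarked trips never lie before day $t$, so a trip marked as covered is indeed covered. A word is *complete* if it ends with $t=T+1$. The successive values of $t$ and the selected cards depend only on the sample.

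---

**Algorithm 5.3**

*Offline phase.* If $\hat c([n])<1$, choose the shortest complete word consisting only of $1$s. Otherwise choose a complete word of minimum weight.

*Online phase.* Buy the cards selected by this word, and pay the remaining fares.

---

The word can be found by a shortest-path computation whose states are pairs (current day, number of sampled trips marked).

**Analysis.** The algorithm is deterministic and has the following guarantee.

**Theorem 5.6.** *For every catalog, Algorithm 5.3 is $(1+63\sqrt{c/\varepsilon})$-competitive on $c$-bounded instances with $c\le\varepsilon/4$.*

Let $a$ be the chosen word, $F$ its cards and $R$ its rented trips, and put $V=\gamma|a|$. Each letter $1$ rents trips of total $\hat c$ less than $\gamma+h$. Therefore
$$|F|\le w(F)\le V,\qquad w(F)+\hat c(R)\le(1+\gamma)V. \tag{4}$$

In the covering linear program of the true instance, the ones in each column are consecutive. The matrix is therefore totally unimodular, and the program has value OPT. By duality there is a vector $u$, independent of the sample, with
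$$0\le u_j\le c_j,\qquad u(S)\le w(S)\ \text{ for every card } S,\qquad u([n])=\mathrm{OPT}.$$
Put $s_j=c_j-u_j$. We treat the two parts of each fare separately. The part $u$ has small total, so the sample estimates it accurately. The part $s$ may have a huge total, but we only need to estimate it within a factor of two. The following lemma is proved in Appendix B.

**Lemma 5.7.**

1. $\mathbb EV\le(1+2\gamma)\mathrm{OPT}+\gamma$. *Also, $V\le\hat c([n])+\gamma$ always holds.*
2. $\mathbb E[u(R)-\hat u(R)]\le2\gamma(\mathbb EV+1)+\gamma\,\mathrm{OPT}$.
3. $\mathbb E\,s(R)\le2\,\mathbb E\,\hat s(R)+3\gamma\,\mathbb EV$.

*Proof of Theorem 5.6.* Suppose first that $\mathrm{OPT}\ge1/2$. Part 1 gives $\mathbb EV\le(1+4\gamma)\mathrm{OPT}\le3\,\mathrm{OPT}$. By (4) and part 2,
$$\mathbb E[w(F)+u(R)+\hat s(R)]\le(1+\gamma)\mathbb EV+\mathbb E[u(R)-\hat u(R)]\le(1+18\gamma)\mathrm{OPT}.$$
Every trip outside $R$ is covered by $F$, so $w(F)+u(R)\ge u([n])=\mathrm{OPT}$. It follows that $\mathbb E\,\hat s(R)\le18\gamma\,\mathrm{OPT}$, and part 3 gives $\mathbb E\,s(R)\le45\gamma\,\mathrm{OPT}$. Since $\mathrm{ALG}\le w(F)+u(R)+s(R)$, the bound follows.

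Now suppose that $\mathrm{OPT}<1/2$, so that OPT is the total fare. The variable $H=\hat c([n])$ has mean OPT and variance at most $h\,\mathrm{OPT}$. Cards are bought only when $H\ge1$, and then
$$w(F)\le V\le\tfrac32H\le6\,(H-\mathrm{OPT})^2.$$
Hence $\mathbb E[\mathrm{ALG}]\le(1+6h)\mathrm{OPT}$. ∎

## 6. Lower Bounds

Both theorems below concern $c$-bounded instances with $0<c\le1$ and $\beta=0$. They are proved in Appendix C.

**Theorem 6.1.** *Let $h=c/\varepsilon\ge16$. There is a parking permit price list on which every randomized algorithm has ratio $\Omega(\log\log h)$, and one on which every deterministic algorithm has ratio $\Omega(\log h)$.*

**Theorem 6.2.** *Let $\varepsilon\le1/2$ and $h=c/\varepsilon\le1/32$. Every randomized ski rental algorithm has ratio at least $1+\sqrt h/128$.*

*Proof of Theorem 1.1.* The second row follows from Theorems 5.1 and 6.1; its lower bounds are trivial for $h<16$. The first row follows in the same way with $c=1$.

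The third row follows from Theorems 5.6 and 6.2 in their stated ranges. For $1/4<h\le1$, the upper bound comes from Theorem 5.1 with $c$ raised to $\varepsilon$. For $1/32<h\le1$, the lower bound comes from Theorem 6.2 with $c$ lowered to $\varepsilon/32$. ∎

## 7. Closing Remarks

For cards with interval windows and a common discount, a sample removes all dependence on the size of the catalog, and the remaining loss is doubly logarithmic in $1/\varepsilon$. We leave three questions open.

1. We have not optimized constants. Is the randomized ratio for arbitrary fares $(1+o(1))\ln\ln(1/\varepsilon)$?
2. Lemma 5.3 uses the chronological order of the trips. What is the optimal ratio for interval covering when requests arrive in arbitrary order?
3. What is the optimal ratio when different cards give different discounts?

# A. Standard Results

### A.1. Proof of Lemma 4.1

Start with the partition of $[T]$ into single days. For $\ell=\lceil\log w_{\min}\rceil,\dots,\lceil\log w_{\max}\rceil$, coarsen the current partition by scanning its parts from left to right. Let $t$ be the first day of the first unprocessed part.

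- If $p(t)>2^\ell$, keep this part unchanged.
- Otherwise, among the cards of price at most $2^\ell$ that are valid on day $t$, take one with the latest expiry day $e$. Merge all parts meeting $[t,e]$ into a block of level $\ell$.

A block of level $\ell$ starts on a day with $p(t)\le2^\ell$. So the first case applies only to single days that belong to no block yet. After round $\ell$, every part is either a block of level $\ell$ or a single day with $p(t)>2^\ell$.

Property 1 holds because the partitions only become coarser.

For property 2, the chosen card covers the new block, except possibly for some days of its last part. In that case the last part is a block of level $\ell-1$, which by induction can be covered at price $2^\ell$. The total is at most $2^{\ell+1}$.

For property 3, let $2^{\ell-1}<w(S)\le2^\ell$. Every day of $S$ lies in a block of level $\ell$. If the block containing the first day of $S$ does not contain all of $S$, then the next block starts on a day of $S$. By the choice of $e$, that block reaches the end of $S$. These two blocks cost $2^{\ell+2}<8w(S)$. ∎

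### A.2. Proof of Lemma 5.4

Fix a block $B$, and consider the sum of $x$ over the higher blocks containing it. Let $A_B$ be the value of this sum just before the first trip in $B$, and let $\Delta_B$ be its increase during the trips in $B$.

If $B$ is bought, then $X_B-x_B<U\le X_B$ at that moment. So $U\in(A_B,\,A_B+\Delta_B+x_B]$, where $x_B$ now denotes the final value. This event has probability at most $\Delta_B+x_B$.

An increase of $x_{B'}$ during trip $j$ contributes to $\Delta_B$ only for the lower blocks $B\ni t_j$. Their prices sum to at most $w_{B'}$. Thus $\sum_Bw_B\Delta_B\le\sum_Bw_Bx_B$, and the lemma follows. ∎

# B. Proof of Lemma 5.7

**Part 1.** Fix any set of cards $\mathcal S$, and let $Q$ be the trips that it leaves uncovered. We show that
$$V\le(1+2\gamma)\,w(\mathcal S)+\hat c(Q)+\gamma. \tag{5}$$
The two claims follow by taking $\mathcal S$ to be optimal for the true instance, and by taking $\mathcal S=\varnothing$.

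Build a complete word as follows. While $t\le T$, append $\lceil w(S)/\gamma\rceil\ge2$ if some $S\in\mathcal S$ is valid on day $t$, and append $1$ otherwise.

A letter of the first kind moves $t$ past the end of $S$. So these letters have total weight at most $w(\mathcal S)/\gamma+|\mathcal S|$. Each letter $1$ falls under at least one of the following cases.

- It runs out of trips. This happens at most once.
- It rents only trips of $Q$, of total $\hat c$ at least $\gamma$. This happens at most $\hat c(Q)/\gamma$ times.
- It rents a trip covered by some $S\in\mathcal S$. Then $t$ is before the first day of $S$ when the letter starts, and is at or after that day when it ends. This happens at most once for each $S$.

Since $|\mathcal S|\le w(\mathcal S)$, this proves (5) for a word of minimum weight.

If instead $\hat c([n])<1$, the chosen word has $V\le\hat c([n])+\gamma$. This also implies (5), because either $\mathcal S$ is empty or $w(\mathcal S)\ge1$.

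**Part 2.** We use the stopping-time argument familiar from martingale variation inequalities (Lépingle, 1976). The process $M_i=\sum_{j\le i}(u_j-\hat u_j)$ is a martingale with
$$\mathbb EM_n^2\le\sum_ju_j^2/\varepsilon\le h\,\mathrm{OPT}.$$
Let $\tau_0=0$, and let $\tau_{r+1}$ be the first $i>\tau_r$ with $|M_i-M_{\tau_r}|\ge\gamma$, or $\infty$ if there is none. Set $\widetilde M_i=M_{\tau_r}$ for $\tau_r\le i<\tau_{r+1}$. Then $|M_i-\widetilde M_i|<\gamma$ for all $i$.

Every jump of $\widetilde M$ has size at least $\gamma$. So its total variation $\Gamma$ is at most the sum of its squared jumps divided by $\gamma$. The increments of $M$ between the stopping times $\min(\tau_r,n)$ are orthogonal, and hence
$$\mathbb E\,\Gamma\le\mathbb EM_n^2/\gamma\le\gamma\,\mathrm{OPT}.$$

The set $R$ consists of at most $|F|+1\le V+1$ runs of consecutive trips, and $u(R)-\hat u(R)$ is the sum of the increments of $M$ over these runs. Replacing $M$ by $\widetilde M$ at their endpoints gives $u(R)-\hat u(R)\le\Gamma+2\gamma(V+1)$. Taking expectations proves the claim.

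**Part 3.** Fix a word $a'$, and let $R_{a'}$ be the set of trips that it rents. Whether $j\in R_{a'}$ is determined by $\xi_1,\dots,\xi_{j-1}$. Since $s_j\le c$, and $e^{-z}\le1-z/2$ on $[0,1]$,
$$\mathbb E\,e^{-\hat s_j/h}=1-\varepsilon+\varepsilon e^{-s_j/c}\le e^{-s_j/(2h)}.$$
Conditioning on one trip at a time gives
$$\mathbb E\exp\Big(\frac{s(R_{a'})-2\hat s(R_{a'})}{2h}\Big)\le1.$$

There are $2^{m-1}$ words of weight $m$, so $\sum_{a'}3^{-|a'|}=1$. Multiply the last inequality by $3^{-|a'|}$ and sum over all words. Keeping only the term of the chosen word $a$, we obtain
$$\mathbb E\exp\Big(\frac{s(R)-2\hat s(R)}{2h}-|a|\ln3\Big)\le1.$$
By Jensen's inequality, $\mathbb E[s(R)-2\hat s(R)]\le2h\ln3\cdot\mathbb E|a|\le3\gamma\,\mathbb EV$. ∎

# C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 6.1

**The price list.** Fix integers $D\ge2$ and $K\ge1$ with $D^K\le h/4$. There are types $k=0,\dots,K$, and type $k$ has price $2^k$. Type $0$ lasts one day, and type $k\ge1$ lasts $(2D)^k/2$ days.

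Trips occur only on the days $1+\sum_{i<K}d_i(2D)^i$ with digits $0\le d_i<D$. A *$k$-group* is the set of such days that share the digits $d_k,\dots,d_{K-1}$. For $k\ge1$ it consists of $D$ subgroups, which are $(k-1)$-groups.

One permit of type $k$ can cover a $k$-group, and none meets two $k$-groups. It only helps the algorithm to let a permit of type $k$ cover the whole $k$-group that it meets, and to postpone each purchase until an uncovered trip needs it. So we assume that the algorithm buys groups, and does so only upon an uncovered trip in the group.

**Removing the sample.** Each day has at most $q=\lceil1/c\rceil$ trips, each of fare $1/q$. Thus $n\le qD^K\le1/(2\varepsilon)$, and the sample is empty with probability at least $1/2$. Running a $\rho$-competitive algorithm with the empty sample therefore gives a $2\rho$-competitive algorithm on these instances that uses no sample. It is deterministic if the original one is. Below, ALG denotes its cost.

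**Randomized algorithms.** Take $D=K\ge2$. The unique $K$-group is *active*. Independently, each active $k$-group with $k\ge1$ activates its first $N$ subgroups, where $\Pr[N\ge i]=2^{1-i}$ for $1\le i\le K$. Each active day has $q$ trips. Since $\mathbb EN=2(1-2^{-K})$, the expected total fare is $(\mathbb EN)^K\ge2^{K-1}$.

Suppose that the algorithm buys a $k$-group, and condition on the trips so far. For each $1\le i\le k$, the current $i$-group has at most one further active subgroup in expectation. Each such subgroup has expected fare at most $2^{i-1}$. The purchase thus saves at most $1+\sum_{i=1}^k2^{i-1}=2^k$ in expectation, which is its price. Hence $\mathbb E[\mathrm{ALG}]$ is at least the expected total fare, and so at least $2^{K-1}$.

An active $k$-group can be served offline at cost $2^kZ_k$. Here $Z_0=1$, and
$$Z_k=\min\{1,W_k\},\qquad W_k=\tfrac12\sum_{i=1}^NZ_{k-1}^{(i)},$$
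where the $Z_{k-1}^{(i)}$ are independent copies of $Z_{k-1}$. Writing $z_k=\mathbb EZ_k$, we get $z_k\le z_{k-1}-\mathbb E(W_k-1)_+$.

Suppose that $z_K\ge4/\log K$, so that the same holds for every $z_k$. The event $N\ge\lceil\log K\rceil$ has probability at least $1/K$, and conditioned on it, $W_k$ has mean at least $2$. So $z_k\le z_{k-1}-1/K$ for every $k\ge1$. This gives $z_K\le0$, a contradiction.

Therefore $\mathbb E[\mathrm{OPT}]\le2^{K+2}/\log K$, and $\rho\ge(\log K)/16$. Taking the largest $K$ with $K^K\le h/4$ gives $\rho=\Omega(\log\log h)$.

**Deterministic algorithms.** Take $D=4$. On each of the $4^K$ days in turn, issue trips until the day is covered or $q$ trips have been issued. This defines a fixed instance, because the algorithm is deterministic and uses no sample. Regard paying all $q$ fares of a day as a purchase of type $0$.

Call a group *active* if it contains a trip. Let $n_k$ be the number of active $k$-groups, and let $r_k$ be the number of purchases of type at least $k$. Then $n_0\le r_0$.

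Let $k\ge1$. If no purchase of type at least $k$ is made in an active $k$-group, then all four of its subgroups are active. So $n_{k-1}\ge4(n_k-r_k)$, that is,
$$2^kn_k\le\tfrac12\cdot2^{k-1}n_{k-1}+2^kr_k.$$
Summing gives $\sum_k2^kn_k\le2\sum_k2^kr_k\le4\,\mathrm{ALG}$.

On the other hand, $\mathrm{OPT}\le2^kn_k$ for each $k$. Thus $\rho\ge(K+1)/8$. Taking the largest $K$ with $4^K\le h/4$ gives $\rho=\Omega(\log h)$. ∎

### C.2. Proof of Theorem 6.2

There is one card, of price $1$, valid on days 1 and 2. Put
$$m=\lceil1/(2c)\rceil,\qquad d=\big\lfloor\sqrt{m/\varepsilon}\,/8\big\rfloor,\qquad\delta=d/(2m).$$
The hypotheses give $16\le m\varepsilon\le1/h$ and $m/\varepsilon\ge64$. Hence $1\le d\le m/2$, and $\delta\ge1/(32\sqrt{m\varepsilon})\ge\sqrt h/32$.

The instances $\mathcal I_+$ and $\mathcal I_-$ have $m$ trips on day 1, and $m+d$ or $m-d$ trips on day 2, respectively. All fares equal $1/(2m)\le c$. The optimal costs are $1$ and $1-\delta$. Buying on day 1 loses at least $\delta$ on $\mathcal I_-$, and not buying on day 1 loses at least $\delta$ on $\mathcal I_+$.

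During day 1, the algorithm's view of the two instances differs only in the number of sampled trips of day 2. By unimodality, the total variation distance between $\mathrm{Bin}(N,\varepsilon)$ and $\mathrm{Bin}(N+1,\varepsilon)$ is $\varepsilon$ times the largest point mass of $\mathrm{Bin}(N,\varepsilon)$. By a standard estimate, this point mass is at most $(N\varepsilon(1-\varepsilon))^{-1/2}$. For $N\ge m/2$, the distance is therefore at most $2\sqrt{\varepsilon/m}$.

The two views are thus within distance $4d\sqrt{\varepsilon/m}\le1/2$. On one of the two instances, the algorithm makes the wrong choice with probability at least $1/4$. Its ratio is at least $1+\delta/4\ge1+\sqrt h/128$. ∎
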